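# Two-sided recovery conditions for wavelet/Wilson dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse recovery in the union of a wavelet basis and a Wilson basis. The generators have compact support and Fourier decay of order greater than one, and the supports to be recovered avoid the lowest-frequency atoms. Borup, Gribonval and Nielsen proved recovery when $\sum_j N_j2^{-j/2}$ is small, where $N_j$ bounds the number of active atoms in a time-frequency block of scale $j$. We replace the sum by a supremum, and show that for the Matching Pursuits this condition is also necessary, up to a constant, on every individual support. For Basis Pursuit we give a weaker sufficient condition and a necessary condition of the same form. As consequences, Basis Pursuit recovers explicit supports with $N_j\asymp2^{2j/3}$, and every support with $\sup_jN_j2^{-j}$ small is a union of three stably recovered supports. The number three is optimal.

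## 1. Introduction

Consider a dictionary $\mathbf\Phi=[\mathbf g_i]_{i\in F}$ formed by two orthonormal bases of a Hilbert space, and a signal $X=\mathbf\Phi u=\sum_iu_i\mathbf g_i$ with complex coefficients. We ask for which sets $I\subseteq F$ the standard pursuit algorithms find $u$ from $X$ whenever $u$ is supported in $I$.

We say that Matching Pursuit (MP) or Orthogonal Matching Pursuit (OMP) *recovers* $I$ if, for every $u\in\ell^2(F)$ supported in $I$, it selects only atoms from $\operatorname{supp}(u)$ and its coefficients converge to $u$ in $\ell^2$. Basis Pursuit (BP) *recovers* $I$ if every $u\in\ell^1(F)$ supported in $I$ is the unique representation of $\mathbf\Phi u$ of least $\ell^1$ norm. Let $\rho(I)\in[0,\infty]$ be the best constant in
$$\|z_I\|_1\le\rho(I)\,\|z_{I^c}\|_1,\qquad z\in\ell^1(F),\quad \mathbf\Phi z=0.$$
Recovery by BP forces $\rho(I)\le1$. We speak of *stable* recovery when $\rho=\rho(I)<1$. In that case $\mathbf\Phi v=\mathbf\Phi u$ and $\|v\|_1\le\|u\|_1<\infty$ imply $\|u-v\|_1\le2\frac{1+\rho}{1-\rho}\|u_{I^c}\|_1$, see [12, Ch. 4].

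For spikes and sines in $\mathbb C^N$, coherence arguments give recovery of all supports of size $c\sqrt N$ [9, 13, 19]. Random supports can be much larger [5]. Chen et al. have recently reached size $cN$ for random supports in finite incoherent systems, first for randomly subsampled unitary matrices [6], and then, with random signs and the exact threshold, for deterministic matrices including spikes and sines [7]. These results do not decide whether a prescribed support is recovered, and they do not cover infinite dictionaries of large coherence.

Our dictionary is of the latter kind. It is the union of two orthonormal bases of $L^2(\mathbb R)$,
$$\mathcal B^1=\{\phi_k\}_{k\in\mathbb Z}\cup\{\psi_{j,k}\}_{j\ge0,k\in\mathbb Z},\qquad\mathcal B^2=\{g_{n,m}\}_{n\in\mathbb Z,m\ge0},$$
where $\phi_k(y)=\phi(y-k)$, $\psi_{j,k}(y)=2^{j/2}\psi(2^jy-k)$, and $g_{n,m}(y)=\sqrt2\,g(y-n)\cos(\pi(m+\frac12)(y-n))$ for a real window $g$. We make the same assumptions as Borup, Gribonval and Nielsen [3]: for some $\lambda<\infty$ and $A>1$,
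$$\operatorname{supp}\phi,\ \operatorname{supp}\psi\subseteq[-\lambda,\lambda],\quad\operatorname{supp}g\subseteq[-\tfrac12,\tfrac32],\quad|\hat\phi(\xi)|,|\hat\psi(\xi)|,|\hat g(\xi)|\le C(1+|\xi|)^{-A}.\tag{1}$$
As in [3], we consider sets $I$ containing no $\phi_k$ and no $g_{n,0}$, and we call them *admissible*. The *blocks* of $I$ at scale $j$ are the sets of integers
$$I^\psi_{j,n}=\{k\in[2^jn,2^j(n+1)):\psi_{j,k}\in I\},\qquad I^g_{j,n}=\{m\in[2^j,2^{j+1}):g_{n,m}\in I\}.$$
Let $N_j(I)$ be their largest cardinality. The main theorem of [3] gives recovery when $\sum_jN_j(I)2^{-j/2}$ is small. A heuristic in [3, Sec. 2.3] points to the smaller quantity
$$D(I):=\sup_{j\ge0}N_j(I)\,2^{-j/2}.$$

Localized forms of coherence have since been used for asymptotic separation of image components [10] and for multilevel random sampling [1]. They measure the sizes of inner products. We also use their oscillation, through the following notion. For a finitely supported sequence $x$ on $\mathbb Z$, put
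$$\hat x(\theta)=\sum_kx_ke^{-ik\theta},\qquad\|x\|_W=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat x(\theta)|\,d\theta.$$
For finite $S\subset\mathbb Z$ and $0\le\kappa\le1$, the *effective size* $\beta_\kappa(S)$ is the least $\beta\ge0$ such that
$$\|x_S\|_1\le\kappa\|x_{\mathbb Z\setminus S}\|_1+\beta\|x\|_W\quad\text{for all finitely supported }x.\tag{2}$$
It does not depend on the dictionary, and it lies between $|S|^{1/2}$ and $|S|$. We apply it to pairs of adjacent blocks:
$$S^\psi_{j,n}=I^\psi_{j,n-1}\cup I^\psi_{j,n},\qquad S^g_{j,n}=I^g_{j-1,n}\cup I^g_{j,n}\quad(I^g_{-1,n}:=\emptyset),$$
$$D_\kappa(I):=\sup_{j\ge0,\ n\in\mathbb Z}2^{-j/2}\max\big(\beta_\kappa(S^\psi_{j,n}),\beta_\kappa(S^g_{j,n})\big).$$
Our main result is the following.

**Theorem 1.** *Assume (1). There are constants $0<K,K'<\infty$, depending only on $\phi,\psi,g$, such that for every admissible $I$:*

*(a) If $D(I)<K$, then MP and OMP recover $I$, and BP recovers $I$ stably.*

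*(b) If MP or OMP recovers $I$, then $D(I)\le K'$.*

*(c) If $D_\kappa(I)<K(1-\kappa)$ for some $\kappa\in[0,1)$, then BP recovers $I$ stably.*

*(d) If BP recovers $I$, then $D_\kappa(I)\le K'$ for all $\kappa\in[\rho(I),1]$.*

By (b), no arrangement of the atoms lets the greedy algorithms go beyond the order $2^{j/2}$. For BP the arrangement matters, and condition (c) tests it locally and in each basis separately. In Section 3 we derive checkable arithmetic conditions from (c), together with explicit supports having $N_j\asymp2^{2j/3}$. We also reach the order $2^j$, which is the size of a full block.

**Theorem 2.** *Assume (1). There is $K_0>0$ such that every admissible $I$ with $\sup_jN_j(I)2^{-j}<K_0$ can be partitioned into three sets, each stably recovered by BP. For no $K_0>0$ does this hold with two sets. Moreover, there are $c>0$, $j_0$ and a stably recovered set all of whose blocks at scales $j\ge j_0$ have at least $c2^j$ elements.*

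The partition is obtained by a probabilistic argument, closely related to the method of [6], and is not explicit. We do not optimize constants, so the comparison with [3] is up to the value of $K$.

## 2. The wavelet/Wilson dictionary

This section reduces recovery in $\mathbf\Phi$ to inequality (2). The letter $C$ denotes constants depending at most on $\phi,\psi,g$. We write $\hat f(\xi)=\int f(y)e^{-iy\xi}dy$, and norms on the circle use normalized measure.

### 2.1. The norm $\|\cdot\|_W$

Fourier inversion, Parseval's identity and Young's inequality give
$$\|x\|_\infty\le\|x\|_W\le\|x\|_2,\qquad\|x\|_2^2\le\|x\|_1\|x\|_W,\qquad\|xx'\|_W\le\|x\|_W\|x'\|_W,\tag{3}$$
where $xx'$ is the pointwise product. Hence $\beta_\kappa(S)\le|S|$, and the choice $x=1_S$ gives $\beta_\kappa(S)\ge|S|^{1/2}$. For $h\in L^1(\mathbb R)$ and real $a\ne0$, rescaling and periodizing $h$ shows that
$$x_k=\int_{\mathbb R}h(y)e^{iaky}dy\ \text{ for all }k\in\mathbb Z\quad\Longrightarrow\quad\|x\|_W\le\|h\|_1.\tag{4}$$
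In particular, if $w$ is continuous, piecewise linear and compactly supported, then $\|(w(ak+b))_k\|_W\le\|\hat w\|_1/2\pi<\infty$. For the triangle function $\tau(y)=(1-|y|)_+$ this bound equals $1$.

### 2.2. Overlapping time-frequency blocks

Let $\chi$ vanish outside $(\frac12,2)$, equal $1$ at $1$, and be linear on $[\frac12,1]$ and on $[1,2]$. Let $\omega^\psi$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\omega^g$ be the trapezoid equal to $1$ on $[\frac12,2]$ and to $0$ outside $(\frac14,4)$.

A *tile* $Q$ of scale $j(Q)=j\ge0$ is a triple $(\psi,j,n)$ or $(g,j,n)$ with $n\in\mathbb Z$. It carries the following data.

| $Q$ | atoms $\mathbf g_{Q,k}$ | $S_Q$ | $\chi_Q(k)$ | $\omega_Q(k)$ |
|---|---|---|---|---|
| $(\psi,j,n)$ | $\psi_{j,k}$ | $S^\psi_{j,n}$ | $\tau(2^{-j}k-n)$ | $\omega^\psi(2^{-j}k-n)$ |
| $(g,j,n)$ | $g_{n,k}$ | $S^g_{j,n}$ | $\chi(2^{-j}k)$ | $\omega^g(2^{-j}k)$ |

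In the second row both cutoffs vanish for $k\le0$, and products with them are taken to be zero there. We use three properties.

- If $\chi_Q(k)\neq0$, then $\mathbf g_{Q,k}\in I$ exactly when $k\in S_Q$.
- For each atom other than the $\phi_k$ and $g_{n,0}$, the weights $\chi_Q(k)$ of the pairs $(Q,k)$ that label it sum to $1$.
- We have $0\le\omega_Q\le1$, $\omega_Q=1$ on $S_Q$, and $\|\chi_Q\|_W+\|\omega_Q\|_W\le C$.

We write $Q\sim\nu$ when the tile $Q$ and the atom $\mathbf g_\nu$ belong to different bases.

### 2.3. Passing from one basis to the other

On a tile of scale $j$, the change of basis resembles a discrete Fourier transform of length $2^j$. One therefore expects $\sum_kx_k\mathbf g_{Q,k}$ to have $\ell^1$ norm about $2^{j/2}\|x\|_W$ in the other basis. The next two lemmas make both directions precise. Their proofs are in Appendix A.

**Lemma 1.** *Under (1) there is $C_1$ such that, for every $\nu\in F$,*
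$$\sum_{Q\sim\nu}2^{j(Q)/2}\,\big\|\big(\chi_Q(k)\langle\mathbf g_\nu,\mathbf g_{Q,k}\rangle\big)_k\big\|_W\le C_1.$$

**Lemma 2.** *Under (1) there is $C_2$ such that, for every tile $Q$ and every finitely supported $x$, the function $f=\sum_k\omega_Q(k)x_k\mathbf g_{Q,k}$ satisfies*
$$\sum_{\nu\sim Q}|\langle f,\mathbf g_\nu\rangle|\le C_2\,2^{j(Q)/2}\|x\|_W.$$

### 2.4. Upper and lower bounds for recovery

*Proof of Theorem 1.* We take $K=1/(4C_1)$ and $K'=C_2$.

(c) Let $z\in\ell^1(F)$ satisfy $\mathbf\Phi z=0$, and let $z^Q_k$ be its entry at the atom $\mathbf g_{Q,k}$. Taking the inner product with that atom gives $z^Q_k=-\sum_{\nu\sim Q}z_\nu\langle\mathbf g_\nu,\mathbf g_{Q,k}\rangle$. By Lemma 1 and the triangle inequality,
$$\sum_Q2^{j(Q)/2}\|\chi_Qz^Q\|_W\le C_1\|z\|_1.$$
Apply (2) to $S_Q$ and $x=\chi_Qz^Q$, and sum over $Q$. The first two properties in Section 2.2 yield
$$\|z_I\|_1\le\kappa\|z_{I^c}\|_1+\varepsilon\|z\|_1,\qquad\varepsilon:=C_1D_\kappa(I).\tag{5}$$
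If $2\varepsilon<1-\kappa$, then $\rho(I)\le(\kappa+\varepsilon)/(1-\varepsilon)<1$. This proves (c).

(a) We have $|S_Q|\le2D(I)2^{j(Q)/2}$. Thus $C_1D_0(I)<\frac12$, and (5) with $\kappa=0$ proves the claim for BP. Lemma 1 and the bound $\|x_{S_Q}\|_1\le|S_Q|\|x\|_W$ also give
$$\mu:=\sup_{\nu\in F}\sum_{i\in I\setminus\{\nu\}}|\langle\mathbf g_\nu,\mathbf g_i\rangle|\le2C_1D(I)<\tfrac12.$$

We now follow the argument of [19]. Let $T=\operatorname{supp}(u)\subseteq I$. For $0\ne w\in\ell^2(T)$,
$$\max_{i\in T}|\langle\mathbf\Phi w,\mathbf g_i\rangle|\ge(1-\mu)\|w\|_\infty>\mu\|w\|_\infty\ge\sup_{\nu\notin T}|\langle\mathbf\Phi w,\mathbf g_\nu\rangle|.$$
By induction, both algorithms select only atoms of $T$. Their residuals are $\mathbf\Phi(u-u^{(t)})$, where the coefficient sequence $u^{(t)}$ after $t$ steps is supported in $T$. The residuals of MP and OMP tend to zero in norm for every dictionary with dense span in a Hilbert space [18, Ch. 2]. Schur's test gives $\|\mathbf\Phi w\|_2^2\ge(1-\mu)\|w\|_2^2$ on $\ell^2(T)$, so $u^{(t)}\to u$.

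(b) Suppose $D(I)>C_2$. Some tile $Q$, of scale $j$ say, then has $|S_Q|>C_22^{j/2}$. Put $X=\sum_{k\in S_Q}\mathbf g_{Q,k}$, and apply Lemma 2 to $x_k=\tau(k/L)$. Expanding $f$ in the other basis gives
$$\sum_{k\in S_Q}\tau(k/L)=\langle X,f\rangle\le C_22^{j/2}\sup_{\nu\sim Q}|\langle X,\mathbf g_\nu\rangle|.$$
Letting $L\to\infty$ shows that the supremum exceeds $1$. Every atom of $X$ has inner product $1$ with $X$, so both algorithms select a wrong atom in their first step.

(d) Fix $Q$ and $x$, and let $f$ be as in Lemma 2. Subtracting the two expansions of $f$ gives a null vector $z\in\ell^1(F)$. Its entries are $\omega_Q(k)x_k$ at $\mathbf g_{Q,k}$ and $-\langle f,\mathbf g_\nu\rangle$ at $\nu\sim Q$. For $\rho(I)\le\kappa\le1$,
$$\|x_{S_Q}\|_1\le\|z_I\|_1\le\kappa\|z_{I^c}\|_1\le\kappa\|x_{\mathbb Z\setminus S_Q}\|_1+C_22^{j(Q)/2}\|x\|_W.$$
Hence $\beta_\kappa(S_Q)\le C_22^{j(Q)/2}$. $\square$

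**Example 1.** Suppose $S$ contains $N$ consecutive integers with midpoint $k_0$. The sequence $x_k=\tau(2(k-k_0)/(N+1))$ is supported on these integers and satisfies $\|x\|_1\ge N/2$ and $\|x\|_W\le1$. Thus $\beta_1(S)\ge N/2$. By (d), BP does not recover any set with more than $2K'2^{j/2}$ consecutive indices in one block of scale $j$. So among conditions that involve only the numbers $N_j$, part (a) is optimal up to a constant for BP as well.

## 3. Supports beyond the square-root order

### 3.1. Arithmetic conditions

The additive energy of $S$ is $\mathcal E(S)=\#\{(a,b,c,d)\in S^4:a+b=c+d\}$. If $S$ lies in a set of $M\ge2$ consecutive integers, its Fourier bias is $b_M(S)=\max_{0<r<M}|\sum_{k\in S}e^{2\pi irk/M}|$. Taking the infimum over such $M$, put
$$R(S):=\min\Big\{\mathcal E(S)^{1/3},\ \inf_M\Big(\frac{3|S|^2}{M}+2\sqrt{|S|\,b_M(S)}\Big)\Big\}\le|S|.$$
Energy and restriction estimates were applied in [2, 14] to recovery from a known set of missing frequencies. The first half of the next proof uses Hölder's inequality as in [2], and the second half is a Stein–Tomas type argument.

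**Lemma 3.** *For finite $S\subset\mathbb Z$ and finitely supported $x$, we have $\|x_S\|_1\le\frac16\|x\|_1+R(S)\|x\|_W$.*

*Proof.* Let $s$ be supported on $S$ and unimodular there, with $\langle x,s\rangle=\|x_S\|_1$. Then $\|\hat s\|_4^4\le\mathcal E(S)$. By the Hölder and weighted arithmetic-geometric mean inequalities,
$$\|x_S\|_1\le\|\hat s\|_4\|\hat x\|_{4/3}\le\mathcal E(S)^{1/4}\|x\|_1^{1/4}\|x\|_W^{3/4}\le\tfrac16\|x\|_1+\mathcal E(S)^{1/3}\|x\|_W.$$

For the other bound, translate so that $S\subseteq[0,M)$. Put $\delta=|S|/M$, $b=b_M(S)$, $w_k=\tau(k/(2M))$ and $v=(1_{S+M\mathbb Z}-\delta)w$. Expand the periodic factor in characters of $\mathbb Z/M\mathbb Z$. Since $\hat w$ is a Fejér kernel, hence nonnegative,
$$|\hat v(\theta)|\le\frac bM\sum_{r=0}^{M-1}\hat w\Big(\theta-\frac{2\pi r}M\Big)=b\sum_{k\in M\mathbb Z}w_ke^{-ik\theta}\le2b.$$
As $w\ge\frac12$ on $S$, (3) gives
$$\tfrac12\|x_S\|_2^2\le\delta\|x\|_2^2+\sum_kv_k|x_k|^2\le\delta\|x\|_1\|x\|_W+2b\|x\|_W^2.$$
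Therefore $\|x_S\|_1\le(2\delta|S|\,\|x\|_1\|x\|_W)^{1/2}+2\sqrt{|S|b}\,\|x\|_W$. The first term is at most $\frac16\|x\|_1+3\delta|S|\|x\|_W$. $\square$

**Corollary 1.** *Assume (1). BP stably recovers every admissible $I$ with*
$$R_*:=\sup_{j,n}2^{-j/2}\max\big(R(I^\psi_{j,n}),R(I^g_{j,n})\big)<K/6.$$

*Proof.* Adding the bounds of Lemma 3 for the two blocks of $S_Q$ gives $\|x_{S_Q}\|_1\le\frac13\|x\|_1+2R_*2^{j(Q)/2}\|x\|_W$. After rearranging, $D_{1/2}(I)\le3R_*<K/2$, and Theorem 1(c) applies. $\square$

**Example 2.** Let $q\ge2$ be a power of two, $\alpha$ a generator of $\mathbb F_{q^3}^*$, and $\operatorname{Tr}$ the trace onto $\mathbb F_q$. Put $M=q^3-1$. The classical relative difference set
$$E_q=\{0\le k<M:\operatorname{Tr}(\alpha^k)=1\}$$
has $q^2$ elements. Let $e$ be a nontrivial additive character of $\mathbb F_q$, and $\vartheta$ a nontrivial multiplicative character of $\mathbb F_{q^3}$. Then
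$$\sum_{\operatorname{Tr}y=1}\vartheta(y)=\frac1q\Big(\sum_{a\in\mathbb F_q^*}e(-a)\overline{\vartheta(a)}\Big)\Big(\sum_{y\in\mathbb F_{q^3}^*}\vartheta(y)e(\operatorname{Tr}y)\Big).$$
These Gauss sums have modulus at most $q^{1/2}$ and $q^{3/2}$, respectively [15, Ch. 5]. Hence $b_M(E_q)\le q$ and $R(E_q)\le6q^{3/2}$.

Fix an integer $r_0\ge0$ with $2^{-3r_0/2}<K/36$. At each scale with $\lfloor j/3\rfloor>r_0$, place a translate of $E_q$, with $q=2^{\lfloor j/3\rfloor-r_0}$, in every block of both bases. The resulting set has $N_j\asymp2^{2j/3}$ at these scales. BP recovers it stably by Corollary 1, while MP and OMP do not recover it by Theorem 1(b).

### 3.2. Supports of positive density

The next lemma, proved in Appendix B, shows that every finite set splits into three parts of effective size $O(|S|^{1/2})$. This order is the smallest possible, and the bound does not depend on the diameter of $S$.

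**Lemma 4.** *There is an absolute constant $C_3$ such that every finite $S\subset\mathbb Z$ has a partition $S_1,S_2,S_3$ with*
$$\|x_{S_a}\|_1\le\tfrac13\|x_S\|_1+\tfrac1{30}\|x\|_1+C_3|S|^{1/2}\|x\|_W$$
*for $a=1,2,3$ and all finitely supported $x$.*

*Proof of Theorem 2.* Partition each block of $I$ by Lemma 4, and let $I_a$ collect the parts labelled $a$. Let $S_Q$ be the set attached to $I_a$ and a tile $Q$ of scale $j$. The two blocks involved are disjoint, so
$$\|x_{S_Q}\|_1\le\tfrac25\|x\|_1+2C_3K_0^{1/2}2^{j/2}\|x\|_W.$$
Thus $D_{2/3}(I_a)\le\frac{10}3C_3K_0^{1/2}$. For small $K_0$ this is less than $K/3$, and Theorem 1(c) applies.

For the last assertion, assume $K_0\le1$ and start with $\lfloor K_02^{j-1}\rfloor$ elements in every block of scale $j$. Give the label $1$ to a largest part of each block. Then $I_1$ is the required set.

It remains to exclude two parts. Let $I=\{\psi_{j,k}:j\ge j_1,\ 0\le k<\lfloor2^{3j/4}\rfloor\}$. For any given $K_0$, this set satisfies the hypothesis once $j_1$ is large. Insert the sequence of Example 1 into the construction in the proof of Theorem 1(d). This produces null vectors $z^{(j)}$ with
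$$\|z^{(j)}_I\|_1\ge\tfrac12\lfloor2^{3j/4}\rfloor,\qquad\|z^{(j)}_{I^c}\|_1\le C_22^{j/2},$$
so that $\|z^{(j)}_I\|_1/\|z^{(j)}\|_1\to1$. If $I=I_1\cup I_2$ with $\rho(I_1),\rho(I_2)\le\rho<1$, this ratio would be at most $2\rho/(1+\rho)<1$. $\square$

## 4. Conclusion

For admissible supports in a dictionary satisfying (1), recovery by the Matching Pursuits is governed, up to a constant, by $\sup_jN_j2^{-j/2}$. For Basis Pursuit the cardinality is replaced by the effective size, which can be as small as its square root. This accounts for the difference between the orders $2^{j/2}$ and $2^j$. We have not determined the best constants, and the gap between Theorem 1(c) and (d) widens as $\kappa\to1$. Our explicit supports reach the order $2^{2j/3}$, and we do not have explicit ones of positive density.

## Appendix A. Estimates for the change of basis

The estimates below are localized forms of the known relations between wavelets and the Besov space $B^{1/2}_{1,1}$ [17], and between Wilson bases and the modulation space $M^1$ [11]. We derive them directly from (1).

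The generators are bounded, since their Fourier transforms are integrable. Also $\int\psi=0$. Indeed, for every large $j$, about $2^j$ of the coefficients $\langle1_{[0,1]},\psi_{j,k}\rangle$ have modulus $2^{-j/2}|\int\psi|$, and these coefficients are square summable. Hence $|\hat\psi(\xi)|\le C\min(|\xi|,|\xi|^{-1})$, and
$$\sup_\xi\sum_{j\ge0}|\hat\psi(2^{-j}\xi)|\le C.\tag{6}$$

Write $\Delta_tf=f(\cdot+t)-f$ and
$$[f]=\int_{\mathbb R}\|\Delta_tf\|_1\,|t|^{-3/2}\,dt.$$
This seminorm is invariant under translation, reflection and $L^2$-normalized dilation. Fix $\frac12<\sigma<\min(1,A-\frac12)$. By (1) and Plancherel's theorem,
$$\|\Delta_tw\|_2\le C\min(1,|t|^\sigma)\quad\text{for }w=\phi,\ \psi,\ g,\ g(y)e^{\pm i\pi y/2}.\tag{7}$$
By compact support the same bound holds in $L^1$. Thus $[f]\le C$ for all $f\in\mathcal B^1$. For the functions $w$ in (7), the identity
$$\Delta_t(wf)=w(\cdot+t)\Delta_tf+f\Delta_tw\tag{8}$$
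and the Cauchy–Schwarz inequality give $[wf]\le C([f]+\|f\|_2)$.

*Proof of Lemma 1.* First let $\mathbf g_\nu=f=g_{n',m}$, so that $\|\hat f\|_1\le\sqrt2\|\hat g\|_1$. We have
$$\langle f,\psi_{j,k}\rangle=\frac{2^{-j/2}}{2\pi}\int\hat f(\xi)\,\overline{\hat\psi(2^{-j}\xi)}\,e^{i2^{-j}k\xi}\,d\xi.$$
By (4) and (6),
$$\sum_{j\ge0}2^{j/2}\|(\langle f,\psi_{j,k}\rangle)_k\|_W\le C\|\hat f\|_1\le C.$$
Multiplication by $\chi_Q$ costs a bounded factor, by (3). Only tiles $(\psi,j,n)$ with $|n-n'|\le\lambda+\frac52$ contribute. This proves the bound for Wilson atoms.

Now let $\mathbf g_\nu=f\in\mathcal B^1$. Only boundedly many $n$ contribute, so we fix one. Put
$$h_\pm(y)=f(y+n)g(y)e^{\mp i\pi y/2},\qquad h(y)=2^{-1/2}\big(h_+(y)+h_-(-y)\big).$$
Then $\langle f,g_{n,m}\rangle=\hat h(\pi m)$ and $[h]\le C$.

Define $V$ by $\hat V(\pi\xi)=\chi(\xi)$, and let $V_j=2^jV(2^j\cdot)$. Since $\chi$ is continuous and piecewise linear, $|V(t)|\le C(1+|t|)^{-2}$. Also $\int V=\chi(0)=0$. The sequence to be estimated for the tile $(g,j,n)$ is $(\widehat{V_j*h}(\pi m))_{m\in\mathbb Z}$. By (4), its norm is at most
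$$\|V_j*h\|_1\le\int|V_j(t)|\,\|\Delta_th\|_1\,dt.$$
Finally,
$$\sum_{j\ge0}2^{j/2}|V_j(t)|\le C\sum_{j\ge0}2^{3j/2}(1+2^j|t|)^{-2}\le C|t|^{-3/2}.$$
The weighted sum over $j$ is therefore at most $C[h]\le C$. $\square$

*Proof of Lemma 2.* Put $x'=\omega_Qx$. By (3), $\|x'\|_W\le C\|x\|_W$.

Let $Q=(\psi,j,n)$. Then $\hat f(\xi)=2^{-j/2}\hat\psi(2^{-j}\xi)\widehat{x'}(2^{-j}\xi)$. Since $A>1$, the sums $\sum_l|\hat\psi(\theta+2\pi l)|$ and $\sum_m|\widehat{g_{n',m}}(\xi)|$ are uniformly bounded. The first bound gives $\|\hat f\|_1\le C2^{j/2}\|x'\|_W$. The second gives $\sum_m|\langle f,g_{n',m}\rangle|\le C\|\hat f\|_1$ for each $n'$. Only boundedly many $n'$ contribute, because $f$ is supported in an interval of length $4+2\lambda$.

Let $Q=(g,j,n)$. Both bases are invariant under integer translations, so we may take $n=0$. Then $f=gp$, where
$$p(y)=\sqrt2\sum_mx'_m\cos\big(\pi(m+\tfrac12)y\big)=2^{-1/2}\big(e^{-i\pi y/2}\widehat{x'}(\pi y)+e^{i\pi y/2}\widehat{x'}(-\pi y)\big).$$
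This is a $4$-periodic trigonometric polynomial with frequencies of size at most $C2^j$. With norms taken over one period,
$$\|p\|_1\le C\|x'\|_W,\qquad\|p\|_2\le C2^{j/2}\|x'\|_W,\qquad\|\Delta_tp\|_1\le C\min(1,2^j|t|)\|x'\|_W.$$
The second bound uses $\|x'\|_\infty\le\|x'\|_W$, and the third uses Bernstein's inequality in $L^1$. By (7), (8) and the compact support of $g$,
$$\|\Delta_tf\|_1\le C\big(\min(1,2^j|t|)+2^{j/2}\min(1,|t|^\sigma)\big)\|x'\|_W.$$
Hence $\|f\|_1+[f]\le C2^{j/2}\|x'\|_W$.

We now bound the coefficients of $f$ in $\mathcal B^1$. Clearly $\sum_k|\langle f,\phi_k\rangle|\le C\|f\|_1$. Let $J=[2^{-l}(k-\lambda),2^{-l}(k+\lambda)]$. Since $\int\psi=0$, we may subtract from $f$ its mean over $J$, which gives
$$|\langle f,\psi_{l,k}\rangle|\le C2^{3l/2}\int_J\int_{|t|\le2\lambda2^{-l}}|\Delta_tf(y)|\,dt\,dy.$$
For fixed $l$ the intervals $J$ have bounded overlap. Summing over $k$ and then over $l$, we obtain
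$$\sum_{l,k}|\langle f,\psi_{l,k}\rangle|\le C\int\|\Delta_tf\|_1\sum_{l\ge0:\ 2^l\le2\lambda/|t|}2^{3l/2}\,dt\le C[f].\qquad\square$$

## Appendix B. The partition lemma

Iterated truncation goes back to [8]; see also [16]. Chen et al. [6] applied it to a Gaussian vector, used the fact that the iterates are odd Lipschitz maps, and passed to random supports by Gaussian comparison. We use the same ingredients. Here the truncation alternates between $\mathbb Z$ and the circle, and a gradient estimate makes the bound depend only on $|S|$. All constants in this appendix are absolute.

We use two standard facts.

- The Gaussian Poincaré inequality [4, Ch. 3] states that $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ for a locally Lipschitz real function $h$ of a standard Gaussian vector. If $h$ has mean zero and polynomial growth, applying it to $h$ and $h^2$ gives $\mathbb Eh^4\le(\mathbb E|\nabla h|^2)^2+4\mathbb E(h^2|\nabla h|^2)\le9\,\mathbb E|\nabla h|^4+\frac12\mathbb Eh^4$. So, for $h$ of polynomial growth,
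$$\mathbb E|h-\mathbb Eh|^4\le18\,\mathbb E|\nabla h|^4.\tag{9}$$
- The Sudakov–Fernique inequality [20, Ch. 7] states that if two centered Gaussian processes satisfy $\mathbb E(Y_x-Y_{x'})^2\le\mathbb E(Z_x-Z_{x'})^2$ for all $x,x'$, then $\mathbb E\sup Y_x\le\mathbb E\sup Z_x$.

*Proof of Lemma 4.* Let $N=|S|\ge1$ and $0<\eta\le1$. Let $B$ be the set of finitely supported $x$ with
$$\eta\|x\|_1+\eta^{-2}\sqrt N\,\|x\|_W\le1.$$
By (3), $\|x\|_2\le1$ on $B$. Let $\gamma\in\mathbb C^S$ have independent standard Gaussian real and imaginary parts, and extend it by zero to $\mathbb Z$. We first show that, uniformly in $S$ and $\eta$,
$$\mathbb E\sup_{x\in B}|\langle\gamma,x\rangle|\le C.\tag{10}$$

*Step 1: truncation.* The soft threshold $T_t(w)=(1-t/|w|)_+w$ is odd and $1$-Lipschitz on $\mathbb C$. It vanishes for $|w|\le t$, and satisfies $|w-T_t(w)|\le t$ and $|T_t(w)|\le|w|^2/t$. With a large constant $L$, put
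$$s_i=2^{-i}\eta,\qquad t_i=2^{-i}L\eta^{-2}\sqrt N.$$
Define sequences $r_i,y_i\in\ell^2(\mathbb Z)$ by
$$r_0=\gamma,\qquad\hat y_i=T_{t_i}\circ\hat r_i,\qquad r_{i+1}=T_{s_i}\circ y_i.$$
By Parseval's identity, each is an odd $1$-Lipschitz function of $\gamma$ with values in $\ell^2$. Moreover,
$$|\langle r_i-y_i,x\rangle|\le t_i\|x\|_W,\qquad|\langle y_i-r_{i+1},x\rangle|\le s_i\|x\|_1.$$
Summing these bounds gives, for every $i$,
$$\sup_{x\in B}|\langle\gamma,x\rangle|\le2L+2+\|y_i\|_2.\tag{11}$$

*Step 2: decay of the remainder.* Put $a_i=\mathbb E\|y_i\|_2^2$. Then $a_i\le t_i^{-2}\sup_\theta\mathbb E|\hat r_i(\theta)|^4$. Since $\mathbb E|\hat r_0(\theta)|^4=8N^2$, we have $a_0\le N$ when $L\ge3$.

The sequence $r_{i+1}$ has at most $\|y_i\|_2^2/s_i^2$ nonzero entries. Let primes denote the sequences built from a second vector $\gamma'$. By Cauchy–Schwarz,
$$|\hat r_{i+1}(\theta)-\hat r'_{i+1}(\theta)|\le\|r_{i+1}-r'_{i+1}\|_1\le s_i^{-1}\big(\|y_i\|_2^2+\|y_i'\|_2^2\big)^{1/2}\|\gamma-\gamma'\|_2.$$
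So the real and imaginary parts of $\hat r_{i+1}(\theta)$ are locally Lipschitz in $\gamma$, grow polynomially, and have gradient at most $\sqrt2\|y_i\|_2/s_i$ almost everywhere. They have mean zero because they are odd. Apply (9) to them, and then to the $1$-Lipschitz function $\|y_i\|_2$. This gives
$$a_{i+1}\le\frac{C\,\mathbb E\|y_i\|_2^4}{t_{i+1}^2s_i^4}\le\frac{C'\,64^i\,(a_i^2+1)}{L^2N}.$$
Take $L^2\ge128C'$. If $a_i\le64^{-i}N$ and $64^i\le N$, it follows that $a_{i+1}\le64^{-i-1}N$. By induction, $a_i\le1$ at the first $i$ with $64^i>N$. Now (11) gives (10).

*Step 3: colouring.* Assign each element of $S$ independently and uniformly to one of $S_1,S_2,S_3$. Fix $a$, let $\delta_k$ be the indicator of $k\in S_a$, and put
$$Z_a=\sup_{x\in B}\sum_{k\in S}(\delta_k-\tfrac13)|x_k|\ge0.$$
Let $\delta'_k$ be independent copies of the $\delta_k$, and let $\zeta_k$ be independent random signs. The variables $\delta_k-\delta_k'$ are symmetric with values in $\{-1,0,1\}$. Three applications of Jensen's inequality give
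$$\mathbb EZ_a\le\mathbb E\sup_{B}\sum_{k\in S}(\delta_k-\delta_k')|x_k|\le\mathbb E\sup_B\sum_{k\in S}\zeta_k|x_k|\le\sqrt{\tfrac\pi2}\;\mathbb E\sup_B\sum_{k\in S}(\operatorname{Re}\gamma_k)|x_k|.$$
Since $\big||x_k|-|x_k'|\big|\le|x_k-x_k'|$, the Sudakov–Fernique inequality bounds the last expectation by $\mathbb E\sup_B\operatorname{Re}\langle\gamma,x\rangle$. By (10), some partition satisfies $Z_1+Z_2+Z_3\le C_0$, where $C_0\ge1$ does not depend on $S$ or $\eta$. By homogeneity,
$$\|x_{S_a}\|_1\le\tfrac13\|x_S\|_1+C_0\eta\|x\|_1+C_0\eta^{-2}\sqrt N\,\|x\|_W,\qquad a=1,2,3.$$
The choice $\eta=1/(30C_0)$ completes the proof. $\square$
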